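# Limits of Bayesian inference for an increasing hazard rate with a finite endpoint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ghosh and Ramamoorthi (1995) proved posterior consistency at lifetime distributions of bounded support when the prior hazard rate is a random multiple $W$ of a Dirichlet distribution function. We determine when this extends to root-$n$ inference. We assume a smooth positive density, a hazard rate with positive derivative, censoring that reaches the endpoint with positive probability, and a base measure that is not too thin. The posterior of the distribution function then has rate $n^{-1/2}$ in the supremum norm if and only if $-\log E[W^{-1};W>w]=O(w)$. The Bernstein–von Mises theorem holds on the whole line if and only if this quantity is $o(w)$. Gamma process priors fall between the two conditions. Their Hellinger rate is exactly $n^{-1/4}$, and the limiting coverage of their credible bands drops from the nominal level to zero at an explicit value of the rate parameter.

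## 1 Introduction

Priors for an increasing hazard rate go back to Dykstra and Laud (1981), who used an extended gamma process. Ghosh and Ramamoorthi (1995) considered $q=WA$, where $A$ is the distribution function of a Dirichlet process and $W$ is an independent multiplier. A suitable gamma law for $W$ gives a gamma process. For uncensored data they proved weak consistency at distributions with increasing hazard rate whose density is bounded and positive on a compact support. All they ask of $W$ is full support.

Consistency was later obtained by Drăghici and Ramamoorthi (2003) for extended gamma priors at bounded hazard rates, and by De Blasi, Peccati and Prünster (2009) for kernel mixtures at densities positive on the half line. Salomond (2014) and Donnet, Rivoirard, Rousseau and Scricciolo (2017) obtained the rate $(\log n/n)^{1/3}$ for bounded monotone densities and intensities. Bernstein–von Mises theorems were proved by Kim and Lee (2004) for neutral to the right priors, among which they also found priors with slower rates, and by Castillo and van der Pas (2021) for histogram and wavelet priors. Both papers work on an interval at whose end a positive fraction of the sample is still at risk.

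These rate and limit theorems do not reach the endpoint of the distributions studied by Ghosh and Ramamoorthi. There the true hazard rate is infinite, while every hazard rate drawn from the prior is bounded by $W$. In section 2 we show, under the regularity conditions of Assumption B below, that the posterior truncates the true hazard rate and fluctuates normally around the result. In section 3 we characterize the laws of $W$ that give the rate $n^{-1/2}$, and those that give the Bernstein–von Mises theorem. No regularity of the law of $W$ is assumed. In section 4 we find exact rates and constants when $-\log P(W>w)\sim bw^p$ with $p>1/2$.

Section 5 treats the priors of Dykstra and Laud. For uncensored data from a regular density $f_0$ on $[0,1]$ and a gamma process of rate $b$, the 95% credible band has limiting coverage $0.95$ when $bf_0(1)<6.81\ldots$, and $0$ when the inequality is reversed. We end with a lower bound that allows heavy censoring.

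Several tools are borrowed. Working with level sets of monotone functions is the device of Groeneboom (1985). Lower bounds from small prior mass are used by Castillo (2008). Posterior Laplace transforms are computed by a change of variables, as in Castillo and Rousseau (2015). The truncation resembles that of the penalized estimator of Woodroofe and Sun (1993).

## 2 Dirichlet process prior for an unbounded hazard rate

Let $X_1,\dots,X_n$ be i.i.d. lifetimes with distribution $F_0$ and hazard rate $q_0$. Let $Y_1,\dots,Y_n$ be i.i.d. censoring times, independent of them and possibly infinite, with $\bar G(t)=P(Y_1\ge t)$. We observe $Z_i=\min(X_i,Y_i)$ and $\Delta_i=1\{X_i\le Y_i\}$. Under the prior $\Pi$,
$$q=WA,\qquad \Lambda(t)=\int_0^tq,\qquad \bar F=1-F=e^{-\Lambda},$$
where $A\sim D_\alpha$ and $W>0$ is independent of $A$. The unit of time is chosen so that the endpoint is 1.

**Assumption B.**

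**B1** *$F_0$ has support $[0,1]$, its density $f_0$ is positive and continuously differentiable on $[0,1]$, and $q_0'>0$ on $[0,1)$.*

**B2** *$\bar G(1)>0$.*

**B3** *For some $c_1,c_2>0$, $\alpha(J)\ge c_1|J|^{c_2}$ for all intervals $J\subset[0,1]$.*

**B4** *$\alpha$ is a finite measure on $[0,\infty)$ with $\alpha(1,\infty)>0$, and $W$ is unbounded.*

B1 implies Assumption A of Ghosh and Ramamoorthi, and holds for uniform and truncated exponential laws. B2 includes uncensored data.

Put $f_*=f_0(1)$, $g_*=\bar G(1)$, $r=\bar F_0\bar G$ and $u_0=1/q_0$, and write $s=1-t$. Since $u_0'=-1-\bar F_0f_0'/f_0^2$,
$$-u_0'\asymp1,\quad r\asymp s\quad\text{on }[0,1),\qquad u_0\sim s,\quad rq_0\to f_*g_*\quad\text{as }t\to1. \tag{1}$$

Let $\|\cdot\|$ be the supremum norm on $[0,\infty)$, let $h^2(F,F_0)=\int(\sqrt f-\sqrt{f_0})^2$, and let $\hat F_n$ be the Kaplan–Meier estimate. We use the theorem of Gill (1983) and Ying (1989): since $F_0$ is continuous and $\int dF_0/\bar G<\infty$, the process $\sqrt n(\hat F_n-F_0)$ converges weakly for $\|\cdot\|$ to a continuous centred Gaussian process $\mathbb B$. This process vanishes on $[1,\infty)$, and on $[0,1)$ its covariance is $\bar F_0(t)\bar F_0(t')\int_0^{t\wedge t'}q_0/r$.

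Let $q_w=\min(q_0,w)$, with $q_w=w$ on $[1,\infty)$, and let $F_w$ have hazard rate $q_w$. For large $w$ define $t_w$ by $q_0(t_w)=w$. Then $F_w=F_0$ on $[0,t_w]$. In the variable $y=w(t-t_w)\ge0$, the densities of $F_w$ and $F_0$ tend to $f_*e^{-y}$ and $f_*1\{y<1\}$. Hence, as $w\to\infty$,
$$w\bar F_w(1)\to f_*/e,\qquad w\|F_w-F_0\|\to f_*/e,\qquad wh^2(F_w,F_0)\to(4e^{-1/2}-2)f_*. \tag{2}$$

Let $N$ be the counting measure of the uncensored observations, $R(t)=\#\{i:Z_i\ge t\}$ and $dM=dN-Rq_0\,dt$. The posterior is $\Pi_n(dq)\propto e^{\ell(q)}\Pi(dq)$, where
$$\ell_I(q)=\int_I\log q\,dN-\int_IRq\,dt,\qquad \ell=\ell_{[0,1]}.$$
Posterior limits are meant in probability under the true law, and for laws of processes in the bounded Lipschitz metric of $\|\cdot\|$. Sets $\mathcal A_n$ are *negligible* if $n^j\Pi_n(\mathcal A_n)\to0$ for every $j$. A statement holds *typically* if it holds outside negligible sets. Terms $o_P$ and $O_P$ depend on the data only. The letters $c,C$ denote positive constants not depending on $n$, $q$ or the data.

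Put $L=\log n$, $\epsilon_n=n^{-1/3}L$ and $\xi(t)=(n/q_0(t))^{1/3}$. Call $t$ a *grid point* if $\xi(0)-\xi(t)$ is an integer. We stop the grid at $t_*$, its first point beyond $1-n^{-2/3}$, and set
$$S=q(t_*).$$
There are $O(n^{1/3})$ cells. The cell at position $\xi$ has length of order $\xi^2/n$, and $\log q_0$ increases across it by $(3+o(1))/\xi$.

We work on the event $E_n$ that no uncensored observation lies within $n^{-4}$ of a grid point or of 1, and that
$$|R-nr|\le C\sqrt{nsL}\quad(s\ge n^{-3/4}),\qquad |M(J)|\le C\big(\sqrt{n|J|L}+L\big)\quad(\text{intervals }J\subset[0,t_*]). \tag{3}$$
Its probability tends to 1. Indeed, Bernstein's inequality, a union bound and monotonicity give the first bound, and the second with $N(J)-n\int_Jrq_0$ in place of $M(J)$. The difference is at most $C\sqrt{nL}\int_Js^{-1/2}\le C\sqrt{n|J|L}$. On $E_n$ we have $Rq_0\asymp n$ on $[0,t_*]$.

A *grid interval* is an interval $I=(t',t'']$ between grid points, with 0 included if $t'=0$. Let $k(I)$ be its number of cells. Put $x''=q(t'')$ and $x'=q(t')$, except that $x'=0$ if $t'=0$, and let $q^I=(q_0\vee x')\wedge x''$. The points of $I$ at which exactly one of $q$ and $q_0$ exceeds $\lambda$ form an interval $J_\lambda$. Define
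$$e_\lambda=\int_{J_\lambda}R\,|q_0-\lambda|\,dt,\qquad \mathcal E_I=\int_{x'}^{x''}1\{\lambda>1/n\}\,e_\lambda\,\frac{d\lambda}{\lambda}.$$
Let $\mathcal F_I$ be generated by $x'$, $x''$ and the values of $q$ outside $I$.

**Lemma 1** *Under Assumption B, on $E_n$ and for every grid interval with $x''\le n^2$,*
$$\ell_I(q)-\ell_I(q^I)\le CL^2k(I)-\tfrac12\mathcal E_I, \tag{4}$$
$$E_\Pi\big[e^{\ell_I(q)-\ell_I(q^I)}\mid\mathcal F_I\big]\ge e^{-CLk(I)}. \tag{5}$$

*Proof.* Let $\sigma_\lambda=1$ if $q>\lambda$ on $J_\lambda$, and $\sigma_\lambda=-1$ otherwise. Writing $\log q-\log q^I$ and $q-q^I$ as integrals over levels gives
$$\ell_I(q)-\ell_I(q^I)=\int_{x'}^{x''}\sigma_\lambda\Big\{N(J_\lambda)-\lambda\int_{J_\lambda}R\Big\}\frac{d\lambda}\lambda=\int_{x'}^{x''}\{\sigma_\lambda M(J_\lambda)-e_\lambda\}\frac{d\lambda}\lambda. \tag{6}$$
For $\lambda\le1/n$ we have $\sigma_\lambda=-1$, so by the first expression these levels contribute at most 1.

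Put $\rho_\lambda=\inf_I|1-\lambda u_0|$. Since $R|q_0-\lambda|\asymp n|1-\lambda u_0|$, (1) gives
$$e_\lambda\ge cn\max\{\lambda|J_\lambda|^2,\ \rho_\lambda|J_\lambda|\}. \tag{7}$$
Using (3) and maximizing over $|J_\lambda|$, we get
$$|M(J_\lambda)|-\tfrac12e_\lambda\le CL\big(1+\min\{(n/\lambda)^{1/3},1/\rho_\lambda\}\big).$$
The integral of $(n/\lambda)^{1/3}d\lambda/\lambda$ over $q_0(I)$ is $3k(I)$. On the rest of $[1/n,n^2]$ the minimum is at most $n^{2/3}\wedge\rho_\lambda^{-1}$, whose integral against $d\lambda/\lambda$ is $O(L)$. This proves (4).

Given $\mathcal F_I$, the function $(q-x')/(x''-x')$ on $I$ is a Dirichlet distribution function whose parameter is $\alpha$ restricted to $I$. Cut $I$ at its interior grid points and at $t'+n^{-4}$ and $t''-n^{-4}$. Each piece has $\alpha$-mass in $[n^{-C},C]$. The Dirichlet density of the increments is therefore at least $n^{-Ck(I)}$ wherever all coordinates exceed $n^{-10}$. Integrating over a cube of side $n^{-10}$, we see that with conditional probability at least $e^{-CLk(I)}$, we have $|q-q^I|\le n^{-8}x''$ at all cut points. As $q^I\ge cn^{-2}x''$, the function $v=\log(q/q^I)$ is then $O(n^{-6})$ at these points.

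On this event the two end pieces, which contain no uncensored observation, contribute $o(1)$ to $\ell_I(q)-\ell_I(q^I)$. So does each other piece on whose closure $q^I$ is constant. On any remaining piece $B$, monotonicity shows that $|v|$, the variation of $v$ and $|q^I/q_0-1|$ are all $O(1/\xi)$. Its contribution is
$$\int_Bv\,dM+\int_BR\{(q_0-q^I)v-q^I(e^v-1-v)\}\,dt=O(\sqrt L)+O(1),$$
by (3) and integration by parts. This proves (5). ∎

Next we locate $S$. Put $\beta_0=\alpha[0,\frac12]$, $\beta_1=\alpha[0,1]$ and $\kappa=f_*g_*/2$, and let
$$\psi_\beta(w)=-\log E[W^{-\beta};W>w],\qquad K(w)=\int_{\{t<1:\,q_0>w\}}r\Big(q_0\log\frac{q_0}w-q_0+w\Big)dt.$$
The function $K$ is decreasing. By (1), $wK(w)\to f_*g_*\int_0^1(y-1-\log y)\,dy=\kappa$. Let $m_n(\mathcal A)=\int_{\mathcal A}e^{\ell(q)-\ell(q_0)}d\Pi$, and write $m_n$ for the total mass.

**Lemma 2** *Under Assumption B:*

*(i) On $E_n$, uniformly in $1\le w\le n^{2/3}$,*
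$$\log m_n\ge-\psi_{\beta_1}(w+1)-(1+o(1))nK(w)-Cn\epsilon_n^2.$$

*(ii) For non-random sets $\mathcal A_n$ and numbers $w=w(n)\in[1,n^2]$, with probability tending to 1,*
$$\log m_n(\mathcal A_n\cap\{S\le w\})\le\log\Pi(\mathcal A_n)-(1+o(1))nK(w)+Cn\epsilon_n^2.$$

*(iii) Typically $S\le n^2$.*

*Proof.* Let $I=[0,t_*]$, so that $q^I=q_S$. As in (6), with $J=\{t\le t_*:q_0(t)>\lambda\}$,
$$\ell_I(q_0)-\ell_I(q_w)=\int_w^\infty\Big\{M(J)+\int_JR(q_0-\lambda)\Big\}\frac{d\lambda}\lambda.$$
The integrand is positive for $\lambda\le1$, because the second term is then of order $n$. For $w\ge1$ the $M$ term contributes $O(\sqrt{nL/w}+L^2)$, since $|J|\le C/\lambda$ and $J$ is empty for $\lambda>q_0(t_*)$. The part of $nK(w)$ coming from $(t_*,1)$ is $O(n^{1/3}L)$. Therefore
$$\ell_I(q_0)-\ell_I(q_w)=(1+o(1))nK(w)+O(n\epsilon_n^2)\qquad\text{uniformly in }w\ge1. \tag{8}$$

The remaining factor $\exp\{\ell_{(t_*,1]}(q)-\ell_{(t_*,1]}(q_0)\}$ is the likelihood ratio of the hazard rate equal to $q_0$ on $I$ and to $q$ afterwards. It has expectation at most 1. Its prior integral over $\mathcal A_n$ is thus at most $n\Pi(\mathcal A_n)$ with probability at least $1-1/n$. Together with (4) and (8) this gives (ii).

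For (i), consider the $\mathcal F_I$-measurable event $\{S\ge w,\ q(1)\le w+1\}$. There are $O(n^{1/3})$ observations beyond $t_*$, and $\log q_0\le CL$ at the uncensored ones. So on this event the remaining factor is at least $e^{-Cn\epsilon_n^2}$.

Given $W=x>w+1$, the event occurs if $xA(1)\in[w+\frac12,w+\frac34]$ and $A(\frac12)/A(1)\ge w/(w+\frac12)$. These conditions concern two independent beta variables, the first with initial parameter $\beta_1$. Their joint probability is at least $n^{-C}x^{-\beta_1}$. Now (5) and (8) give (i).

Taking $w=1$ gives $m_n\ge e^{-Cn}$. On $E_n$ some $Z_i\ge1-n^{-3/4}$. Under a hazard rate with $S>n^2$, this has probability at most $ne^{-cn^{4/3}}$. By Fubini's theorem the same bound holds for $E[1_{E_n}m_n(S>n^2)]$, and (iii) follows. ∎

**Lemma 3** *Under Assumption B, typically*
$$\int_0^{t_*}r(\sqrt q-\sqrt{q_S})^2\le C\epsilon_n^2,\qquad\int_0^{t_*}|q-q_S|\le C\epsilon_n\sqrt{SL}. \tag{9}$$
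*There is also a non-random grid point $t_0=O(\epsilon_n)$ such that typically, for every grid point $\tau'\ge t_0$ with $8q_0(\tau')\le\min\{S,q_0(t_*)\}$,*
$$|\log(q/q_0)|\le CL/\xi\ \text{ on }[t_0,\tau'],\qquad\int_0^{t_0}|q-q_0|\le C\epsilon_n^2. \tag{10}$$

*Proof.* Given $\mathcal F_I$, the posterior is the conditional prior weighted by $e^{\ell_I(q)}$. If $x''\le n^2$ and $C$ is large, Lemma 1 shows that it gives mass at most $e^{-L^2}$ to $\{\mathcal E_I>CL^2k(I)\}$. There are $O(n^{2/3})$ grid intervals, so by Lemma 2(iii), typically
$$\mathcal E_I\le CL^2k(I)\qquad\text{for all grid intervals }I. \tag{11}$$
For $\lambda\in(x',x'')$ we have $|1-q_0/\lambda|\ge|1-q^I/\lambda|\ge|1-\sqrt{q^I/\lambda}|$. Integrating over the levels above $1/n$ that lie between $q(t)$ and $q^I(t)$, and then over $t$, we obtain
$$\int_IR(\sqrt q-\sqrt{q^I})^2\le2\mathcal E_I+2. \tag{12}$$
The case $I=[0,t_*]$ is the first part of (9). The second follows by Cauchy–Schwarz, since $q,q_S\le S$ there and $\int_0^{t_*}1/r\le CL$.

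For (10), regard $\zeta=(n/q)^{1/3}$ as a non-decreasing function of $\xi$, and write levels as $\lambda=n/\eta^3$. Let $H=\lceil C_0L\rceil$, and let $t_0$ satisfy $\xi(t_0)=\xi(0)-2H$. If $J_\lambda$ contains a $\xi$-interval of length $H-1$ with $\eta$ as an endpoint, then $|J_\lambda|\ge cH\eta^2/n$, and (7) gives
$$e_\lambda\,|d\lambda|/\lambda\ge cH^2\,d\eta.$$
Choose $C_0$ so large that, by (11), the values of $\eta$ with this property and with $x'\vee n^{-1}<\lambda<x''$ cannot fill an interval of length $k(I)/2$. Let $\xi_0$ be a grid value in $[\xi(\tau'),\xi(t_0)]$. By the condition on $\tau'$, both $\xi(t_*)$ and $(n/S)^{1/3}$ are at most $\xi_0/2$.

Suppose $\zeta(\xi_0)<\xi_0-2H$. Let $\xi_2$ be the least grid value above $\xi_0$ with $\zeta(\xi_2)\ge\xi_2-H$, or $\xi(0)$ if there is none. Let $I$ correspond to $[\xi_0-2H,\xi_2]$. Every $\eta\in(\xi_0-2H,\xi_2-H)$ gives a level in $(x'\vee n^{-1},x'')$. By monotonicity and the choice of $\xi_2$, we have $\zeta<\eta\le\xi$ on $[\eta,\eta+H-1]$. These $\eta$ fill a length $k(I)-H\ge k(I)/2$, a contradiction.

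Suppose $\zeta(\xi_0)>\xi_0+2H$. Let $\xi_1$ be the greatest grid value below $\xi_0$ with $\zeta(\xi_1)\le\xi_1+H$, or $\xi(t_*)$ if there is none. Let $I$ correspond to $[\xi_1,\xi_0+2H]$. Every $\eta$ between $\max\{\xi_1+H,\zeta(\xi_1)\}$ and $\xi_0+2H$ gives a level in $(x'\vee n^{-1},x'')$, and $\xi<\eta<\zeta$ on $[\eta-H+1,\eta)$. The maximum either equals $\xi_1+H$ or is at most $\xi_0/2$. So these $\eta$ again fill a length at least $k(I)/2$, a contradiction.

Thus $|\zeta-\xi|\le2H$ at the grid points of $[t_0,\tau']$, and monotonicity gives the first part of (10). For $I=[0,t_0]$ it follows that $|q^I-q_0|\le C\epsilon_n$. Also, (11) and (12) give $\int_I|q-q^I|\le C(t_0L^3/n)^{1/2}\le C\epsilon_n^2$. This proves the second part. ∎

**Theorem 1** *Suppose Assumption B holds and typically $S\ge n^\omega/L$, where $0<\omega\le\frac12$. Then typically, uniformly on $[0,t_*]$,*
$$F-F_S=\hat F_n-F_0+n^{-1/2}U_n+o(n^{-\omega}).$$
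*Here $U_n$ depends on the data and on $q$ restricted to $[0,t_*]$, and vanishes beyond $t_*$. Its posterior law converges to that of $\mathbb B$, and $\int\|U_n\|^2d\Pi_n=O_P(1)$. On each fixed $[0,t]$ with $t<1$ the remainder is zero for large $n$.*

*Proof.* Take every $\lceil L^2\rceil$-th grid point as a knot, $0=a_0<a_1<\cdots$. Let $\tau=a_l$ be the first knot beyond $1-n^{-4\omega/5}$, and let $\tau'=a_{l+1}$. The knots divide $[0,\tau']$ into blocks $B_1=[0,a_1]$ and $B_j=(a_{j-1},a_j]$. For $i=1,2$ let $\mathcal G_i$ be the set on which (10) holds with $iC$ in place of $C$. By Lemma 3, typically $q\in\mathcal G_1$.

Let $\varphi$ be a function, possibly depending on the data, which vanishes on $(\tau,1]$ and has total variation $V\le n^{1/10}$. Define $T_\varphi q$ by multiplying $x_j=q(a_j)$ by $e^{\varphi(a_j)/\sqrt n}$ for $1\le j\le l$. The normalized shape of $q$ in each block, and $q$ on $[\tau',\infty)$, are kept fixed. Given these, the prior density of $(x_1,\dots,x_l)$ is proportional to $\prod_{j\le l+1}(x_j-x_{j-1})^{\alpha(B_j)-1}$, with $x_0=0$.

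Across a block $\log q_0$ increases by about $3L^2/\xi$, which dominates the error in (10). So $x_j-x_{j-1}\ge n^{-1/3}x_j$ on $\mathcal G_2$. The relative changes in the increments therefore sum to at most
$$Cn^{-1/2}\sum_j\big(|\varphi(a_j)|+n^{1/3}|\varphi(a_j)-\varphi(a_{j-1})|\big)\le CVn^{-1/6}=o(1).$$
Hence $T_\varphi$ is well defined on $\mathcal G_2$, and its Jacobian and the ratio of prior densities are both $1+o(1)$.

Write $T_\varphi q=qe^{\tilde\varphi/\sqrt n}$. On each block $\tilde\varphi$ is monotone and lies between the values of $\varphi$ at the two knots. Since $V/\sqrt n=o(n^{-1/3})$, the inverse map $T_{-\varphi}$ sends $\mathcal G_1$ into $\mathcal G_2$, so $T_\varphi\mathcal G_2\supset\mathcal G_1$. On $\mathcal G_2$,
$$\ell(T_\varphi q)-\ell(q)=\frac1{\sqrt n}\int\tilde\varphi\,(dN-Rq\,dt)-\frac1{2n}\int Rq\tilde\varphi^2\,dt+O(V^3n^{-1/2}).$$
By (3) and (10),
$$\sup_{J\subset B_j}|M(J)|+\int_{B_j}R|q-q_0|\le CL^3n^{1/3}.$$
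The supremum and the variation of $\tilde\varphi-\varphi$ on a block are at most twice the variation of $\varphi$ on its closure. So replacing $\tilde\varphi$ by $\varphi$ in the linear term costs $O(VL^3n^{-1/6})$. Replacing $q\tilde\varphi^2$ by $q_0\varphi^2$ in the quadratic term costs $O(V^2L^3n^{-1/3})$. All these errors tend to zero.

Put $\mathcal L(\varphi)=n^{-1/2}\int\varphi\,(Rq\,dt-dN)$ and $\sigma^2(\varphi)=n^{-1}\int Rq_0\varphi^2\,dt$. The change of variables gives, uniformly in $\varphi$,
$$\int_{\mathcal G_2}e^{-\mathcal L(\varphi)}d\Pi_n=e^{\sigma^2(\varphi)/2+o(1)}\,\Pi_n(T_\varphi\mathcal G_2)=e^{\sigma^2(\varphi)/2}(1+o_P(1)). \tag{13}$$

For $t\le\tau$ take $\varphi_t(x)=n\bar F_0(t)1\{x\le t\}/R(x)$, whose variation is at most $C$. With $\hat\Lambda(t)=\int_0^tdN/R$,
$$U(t):=\mathcal L(\varphi_t)=\sqrt n\,\bar F_0(t)\,(\Lambda-\hat\Lambda)(t).$$
Since $R/(nr)\to1$ uniformly on $[0,\tau]$, (13) shows that the finite dimensional posterior laws of $U$ converge to those of $\mathbb B$.

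From $nq_0/R\asymp s^{-2}$ we get $\sigma^2(\varphi_t-\varphi_{t'})\le C|t-t'|$ and $\sigma^2(\varphi_\tau)\le C(1-\tau)$. In particular $U(\tau)\to0$. Applying (13) to $\pm|t-t'|^{-1/20}(\varphi_t-\varphi_{t'})$ gives, with probability tending to 1,
$$\int_{\mathcal G_2}|U(t)-U(t')|^{40}d\Pi_n\le C|t-t'|^2\qquad\text{whenever }|t-t'|\ge\tau/n.$$
On shorter intervals $U$ oscillates by $O(L/\sqrt n)$, by (3) and (10). Apply Kolmogorov's criterion to the linear interpolation of $U$ at spacing $\tau/n$. It gives tightness and $\int_{\mathcal G_2}\sup_{t\le\tau}U(t)^2\,d\Pi_n=O_P(1)$.

On $[0,\tau]$, (10) gives $\Lambda-\Lambda_0=o(1)$. Applying (3) on dyadic ranges of $s$ gives $\hat\Lambda-\Lambda_0=o(1)$ and
$$0\le-\log(1-\hat F_n(t))-\hat\Lambda(t)\le\int_0^t\frac{dN}{R^2}\le\frac C{ns}.$$
Consequently $\sqrt n(F-\hat F_n)=(1+o(1))U+o(1)$ uniformly on $[0,\tau]$, where typically $F_S=F_0$.

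For $\tau<t\le t_*$, the equation $(\bar F-\bar F_S)'=-q(\bar F-\bar F_S)-(q-q_S)\bar F_S$ gives
$$|F-F_S|(t)\le|F-F_0|(\tau)+\int_\tau^{t_*}\bar F_S|q-q_S|.$$
Where $q_0\le S$ we have $\bar F_S\asymp r$, and elsewhere $\bar F_S\le C/S$. By (9) and Cauchy–Schwarz, the integral is at most
$$C\big(\epsilon_n^2+\epsilon_n\sqrt{1-\tau}+\epsilon_n\sqrt{L/S}\big)=o(n^{-\omega}).$$
Also $\sup_{t\ge\tau}|\hat F_n-F_0|=o_P(n^{-1/2})$, because $\mathbb B$ is continuous and vanishes at 1.

Thus on $(\tau,t_*]$ the process $\sqrt n(F-F_S-\hat F_n+F_0)$ is bounded in absolute value by $2|U(\tau)|+o_P(1)+o(n^{1/2-\omega})$. Let $U_n$ be this process on $[0,\tau]$, and this process truncated at $\pm(2|U(\tau)|+o_P(1))$ on $(\tau,t_*]$. Set $U_n=0$ beyond $t_*$ and on the negligible sets excluded above. It has the stated properties. ∎

## 3 Necessary and sufficient conditions for root-$n$ inference

We say that the posterior *has rate $n^{-1/2}$* if $\Pi_n(\|F-F_0\|>M_n/\sqrt n)\to0$ for all $M_n\to\infty$. We say that it has the *Bernstein–von Mises property* if the posterior law of $\sqrt n(F-\hat F_n)$ converges to that of $\mathbb B$. Let
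$$\psi(w)=-\log E[W^{-1};W>w].$$

**Theorem 2** *Under Assumption B, the posterior has rate $n^{-1/2}$ if and only if $\psi(w)=O(w)$ as $w\to\infty$. It has the Bernstein–von Mises property if and only if $\psi(w)=o(w)$.*

*Proof.* For $w\ge1$ and $0<\beta<\beta'$, Jensen's inequality gives $\psi_\beta\le\psi_{\beta'}\le(\beta'/\beta)\psi_\beta$. So $\psi$ may be replaced by any $\psi_\beta$ in either condition.

For sufficiency, suppose $\psi_{\beta_1}(w+1)\le\delta w$ for large $w$, and take $w=\sqrt{\kappa n/\delta}$. Lemma 2 gives
$$\log m_n\ge-(2+o(1))\sqrt{\kappa\delta n},\qquad\log m_n(S\le w/3)\le-(3+o(1))\sqrt{\kappa\delta n}.$$
So typically $S>w/3$. By (2), $\|F_S-F_0\|\le C\sqrt{\delta/n}$ for large $n$, with $C$ independent of $\delta$. Beyond $t_*$, monotonicity gives
$$|F-\hat F_n|\le|F-\hat F_n|(t_*)+2(1-\hat F_n(t_*)),$$
and the last term is $o_P(n^{-1/2})$. Theorem 1 with $\omega=\frac12$ now shows that typically
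$$\|\sqrt n(F-\hat F_n)-U_n\|\le C\sqrt\delta+|U_n(t_*)|+o_P(1).$$
Here $U_n(t_*)\to0$. One admissible $\delta$ gives the rate $n^{-1/2}$. If every $\delta>0$ is admissible, we get the Bernstein–von Mises property.

For necessity, write $\Psi=\psi_{\beta_0}$ and suppose that
$$\Psi(w)-\Psi(w/2)\ge\delta w \tag{14}$$
along a sequence $w\to\infty$. Consider the sample sizes $n=\lfloor\delta w^2/(4\kappa)\rfloor$. By (14),
$$E[W^{-\beta_0};w/2<W\le w]\ge\tfrac12e^{-\Psi(w/2)},$$
and so $\psi_{\beta_1}(w/2)\le\Psi(w/2)+O(L)$. Lemma 2(i), applied at $w/2-1$, yields
$$\log m_n\ge-\Psi(w/2)-(\tfrac12+o(1))\delta w.$$
On the other hand $\Pi(A(\frac12)\le y)\le Cy^{\beta_0}$ for all $y>0$, so
$$\Pi(W>w,\ S\le n^2)\le Cn^{2\beta_0}e^{-\Psi(w)}.$$
By (14) and parts (ii) and (iii) of Lemma 2, $\Pi_n(W>w)\to0$ along these sample sizes.

When $W\le w$, (9) gives $\Lambda(1)\le\int_0^1q_w+o(1)$. By (2), with posterior probability tending to 1 along the sequence,
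$$\sqrt n\,\|F-F_0\|\ge\sqrt n\,\bar F(1)\ge c\sqrt\delta,$$
where $c$ does not depend on $\delta$.

The Bernstein–von Mises property implies $\sqrt n\,\bar F(1)\to0$, so it excludes (14) for every $\delta>0$. The rate $n^{-1/2}$ excludes (14) for some $\delta$, since otherwise a diagonal sequence has $\sqrt n\,\bar F(1)\to\infty$. Thus $\Psi(w)-\Psi(w/2)$ is $o(w)$ in the first case and $O(w)$ in the second. Summing over $w,w/2,w/4,\dots$ gives the same order for $\Psi$. ∎

**Remark 1** *The condition $\psi(w)=o(w)$ holds for lognormal and Pareto multipliers, and for a gamma multiplier whose rate itself has a gamma prior. The factor $W^{-1}$ in $\psi$ cannot be dropped. If $P(W=v_j)=2^{-j}$, with $v_1=1$ and $v_{j+1}=\exp(v_j^2)$, then $-\log P(W>w)=o(w)$. But $\psi(v_j)\ge v_j^2$, so the rate $n^{-1/2}$ fails.*

## 4 Weibull tails for the multiplier

**Theorem 3** *Suppose Assumption B holds and $-\log P(W>w)\sim bw^p$, with $b>0$ and $p>\frac12$. Put*
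$$w_n=\Big(\frac{nf_*g_*}{2bp}\Big)^{1/(p+1)}.$$
*Then, in posterior probability,*
$$q(1)/w_n\to1,\qquad w_n\bar F(1)\to f_*/e,\qquad w_nh^2(F,F_0)\to(4e^{-1/2}-2)f_*.$$
*If $p>1$, then also $w_n\|F-F_0\|\to f_*/e$.*

*Proof.* For $w\ge1$,
$$(2w)^{-\beta}P(w<W\le2w)\le E[W^{-\beta};W>w]\le P(W>w),$$
so $\psi_\beta(w)\sim bw^p$. Also $nK(yw_n)\sim(p/y)bw_n^p$. Because $p>\frac12$, we have $n\epsilon_n^2=o(w_n^p)$ and $\epsilon_n^2w_nL\to0$. For fixed $x\in[0,\infty)$ and $y\in(0,\infty]$, Lemma 2 gives
$$\log m_n\ge-(1+p+o(1))bw_n^p,$$
$$\log m_n(W>xw_n,\ S\le yw_n\wedge n^2)\le-(x^p+p/y+o(1))bw_n^p.$$
We have $S\le W$. On the compact set $0\le y\le x\le\infty$, the function $x^p+p/y$ exceeds $1+p$ except at $(1,1)$. A finite covering shows that $(W,S)/w_n$ typically lies in any given neighbourhood of $(1,1)$. Let the neighbourhood shrink slowly and use (9). Then typically
$$q=(1+o(1))w_n\ \text{ uniformly on }[t_*,\infty),\qquad\int_0^1|q-q_{w_n}|=o(1). \tag{15}$$
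This and (2) give the first two limits. From (15) and the explicit form of $F_w$ we also get
$$\|F_S-F_{w_n}\|+\sup_{t\ge t_*}|F-F_{w_n}|=o(1/w_n). \tag{16}$$
For $p>1$, Theorem 1 with $\omega=1/(p+1)$ now gives $w_n\|F-F_{w_n}\|\to0$. The last assertion follows from (2).

Since $\int\sqrt{\bar F\bar F_S}\,(q+q_S)=2$, we have
$$h^2(F,F_S)=\int_0^\infty\sqrt{\bar F\bar F_S}\,(\sqrt q-\sqrt{q_S})^2.$$
By (9), $\bar F/\bar F_S\to1$ uniformly on $[0,t_*]$, where $\bar F_S\le C(s+1/w_n)$. Fix $\delta\in(0,1)$. By (9) the range $s\ge\delta/w_n$ contributes at most $C\epsilon_n^2/\delta=o(1/w_n)$. The rest of $[0,t_*]$ contributes at most $C\delta/w_n$, as the integrand is bounded there. By (15) the range $t>t_*$ contributes $o(1/w_n)$. Thus $w_nh^2(F,F_S)\to0$, and (2) and the triangle inequality give the third limit. ∎

**Remark 2** *Since $p$ may be arbitrarily large, the hypotheses of Ghosh and Ramamoorthi's consistency theorem imply no fixed polynomial rate, even at the uniform distribution. By Theorem 1, every prior in Theorem 3 nevertheless satisfies the Bernstein–von Mises theorem on each fixed $[0,t]$ with $t<1$.*

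## 5 Gamma process prior for hazard rate

The Dykstra–Laud prior with shape $\alpha$ and rate $b(\cdot)$ is the law of
$$q(t)=\int_{[0,t]}\frac{d\Gamma(x)}{b(x)}.$$
Here $\Gamma$ has independent Gamma$(\alpha(J),1)$ increments, $\alpha$ is locally finite, and $b(\cdot)$ is locally bounded away from zero. For finite $\alpha$ and constant rate $b$ this is the prior $WA$ with $W$ gamma distributed of rate $b$.

We use the following result of Lo and Weng (1989). The posterior is a mixture, over latent points $x_i^*\le Z_i$ attached to the uncensored observations, of Dykstra–Laud laws with
$$\text{shape }\ \alpha+\sum_{i:\Delta_i=1}\delta_{x_i^*}\qquad\text{and rate }\ b(x)+Q_n(x),\qquad Q_n(x)=\int_x^\infty R. \tag{17}$$

Let $\tilde F_n$ be the posterior mean of $F$. The credible band of level $\gamma\in(0,1)$ is the smallest closed $\|\cdot\|$-ball about $\tilde F_n$ with posterior mass at least $\gamma$. Let $z_\gamma$ be the $\gamma$-quantile of $\|\mathbb B\|$.

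**Theorem 4** *Assume B1–B3. Let the prior be either*

*(a) $WA$, with B4 and $-\log P(W>w)\sim bw$ for some $b>0$, or*

*(b) a Dykstra–Laud prior whose rate is Lipschitz on $[0,1]$, with $b=b(1)$.*

*Put $w_n=\sqrt{nf_*g_*/(2b)}$ and $\theta=e^{-1}\sqrt{2bf_*/g_*}$. Then the posterior law of $\sqrt n(F-\hat F_n-F_{w_n}+F_0)$ converges to that of $\mathbb B$, and in posterior probability*
$$\sqrt n\,\bar F(1)\to\theta,\qquad\sqrt n\,h^2(F,F_0)\to(4\sqrt e-2e)\,\theta.$$
*The probability that the credible band contains $F_0$ tends to $\gamma$ if $\theta<z_\gamma$, and to $0$ if $\theta>z_\gamma$.*

*Proof.* Put $F_n^\circ=\hat F_n+F_{w_n}-F_0$. In case (a), the two displayed limits follow from Theorem 3 with $p=1$. Theorem 1 and (16) show that typically
$$\|\sqrt n(F-F_n^\circ)-U_n\|\le o_P(1), \tag{18}$$
which gives the convergence to $\mathbb B$.

In case (b), call the posterior $\Pi_n'$. Let $\Pi_n$ be the posterior for constant rate $b$ and a finite shape that agrees with $\alpha$ on $[0,1]$ and charges $(1,\infty)$. It falls under case (a). Comparing Laplace transforms of the two priors shows that, for $q$ restricted to $[0,1]$,
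$$\frac{d\Pi_n'}{d\Pi_n}\propto\exp\Big(-\int_{[0,1]}(b(x)-b)\,dq(x)\Big)=\exp\Big(\int_0^1b'q\,dt\Big).$$

We bound the moments of this weight. On $E_n$ we have $b+Q_n(x)\ge c(1+n(1-x)^2)$ for $x\in[0,1]$. Hence
$$\frac{1-x}{b+Q_n(x)}\le\frac C{\sqrt n+n(1-x)},$$
and the right side increases with $x$. Since $\Lambda(1)=\int_{[0,1]}(1-x)\,dq(x)$, (17) and (3) give, for each fixed $a>0$,
$$\int e^{a\Lambda(1)}d\Pi_n\le\exp\Big(o(1)+\sum_i\frac{C}{\sqrt n+n(1-Z_i)}\Big)\le n^{C}.$$
By (15), typically $\int_0^1b'q=\int_0^1b'q_{w_n}+o(1)$, and the non-random term is $O(L)$. By Cauchy–Schwarz, sets determined by $q$ on $[0,1]$ that are negligible for $\Pi_n$ are therefore negligible for $\Pi_n'$. It follows too that typically $d\Pi_n'/d\Pi_n=1+o_P(1)$. So (9), Theorem 1 and the part of (15) concerning $[0,1]$ carry over.

Beyond 1 the increments of $q$ keep their prior law. Thus $q(2)-q(1)$ has all moments and is typically at most $n^{1/4}$. The first part of (15) then holds on $[t_*,2]$, and $\bar F(2)$ is exponentially small. This suffices for (16), for (18) and for the limits in Theorem 3.

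We turn to coverage, in both cases. By (18) and the bound $\|F-F_n^\circ\|\le2$ on the negligible sets, $\sqrt n\|F-F_n^\circ\|$ has posterior second moment $O_P(1)$. Weak convergence to the centred process $\mathbb B$ therefore gives $\sqrt n\|\tilde F_n-F_n^\circ\|\to0$. The distribution function of $\|\mathbb B\|$ is continuous and strictly increasing on $(0,\infty)$. Hence $\sqrt n$ times the radius of the band tends to $z_\gamma$.

Finally, $F_n^\circ-F_0=(\hat F_n-F_0)+(F_{w_n}-F_0)$. The second term vanishes up to $t_{w_n}$, and by (2) its norm is $(\theta+o(1))/\sqrt n$. The first term is $o_P(n^{-1/2})$ beyond $t_{w_n}$. So $\sqrt n\|\tilde F_n-F_0\|$ converges in law to $\max(\|\mathbb B\|,\theta)$, which gives both limits for the coverage. ∎

**Remark 3** *Without censoring $\|\mathbb B\|$ has Kolmogorov's distribution, and $z_{0.95}\approx1.358$. The threshold is then $bf_0(1)=(ez_{0.95})^2/2\approx6.81$. We make no claim at equality. The Hellinger rate $n^{-1/4}$ is caused by the prior: at the same $F_0$, Theorem 3 gives exponents arbitrarily close to $1/3$ as $p\downarrow\frac12$.*

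Our last result drops Assumption B. It allows the censoring distribution to end where $F_0$ does.

**Theorem 5** *Let $F_0$ be continuous with support $[0,1]$. Suppose $\bar F_0(t)\asymp(1-t)^{\nu_1}$ and $\bar G(t)\asymp(1-t)^{\nu_2}$ on $[0,1)$, where $\nu_1>0$ and $\nu_2\ge0$. Take any Dykstra–Laud prior with $\alpha[0,t]>0$ for all $t>0$. Then for every $\delta_n\to0$,*
$$\Pi_n\big(\|F-F_0\|\le\delta_n\,n^{-\nu_1/(1+\nu_1+\nu_2)}\big)\to0.$$

*Proof.* Put $\nu=\nu_1+\nu_2$ and $s_n=n^{-1/(1+\nu)}$, so that $ns_n^\nu=1/s_n$. By Bernstein's inequality, with probability tending to 1 we have $R(t)\asymp ns^\nu$ for all $s\ge s_n/2$. Then $Q_n(t)\ge cns^{1+\nu}$ for $s\ge s_n$. As $Q_n$ is non-increasing, (17) gives
$$\int q(1)\,d\Pi_n\le C+\sum_i\frac1{c+Q_n(Z_i)}.$$
Observations with $1-Z_i\le s_n$ contribute at most $C/s_n$. Those with $2^js_n<1-Z_i\le2^{j+1}s_n$ contribute at most $C/(2^js_n)$. By Markov's inequality, $\Pi_n(q(1)>y/s_n)\le C/y$ for $y\ge1$.

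If $q(1)\le y/s_n$ and $t=1-s_n/y$, then
$$\|F-F_0\|\ge\bar F(1)\ge e^{-1}\bar F(t)\ge e^{-1}\big(\bar F_0(t)-\|F-F_0\|\big).$$
Hence $\|F-F_0\|\ge c(s_n/y)^{\nu_1}$. Let $n\to\infty$ and then $y\to\infty$. ∎

**Remark 4** *If lifetimes and censoring times are both uniform on $[0,1]$, no such Dykstra–Laud posterior converges faster than $n^{-1/3}$ in the supremum norm. The error of the Kaplan–Meier estimate in this case is $o(n^{-a})$ for every $a<\frac12$ (Chen and Lo, 1997).*
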